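# Root-$n$ Risk Bounds for Minimax Problems with Any Number of Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

For general nonconvex minimax problems, the known bounds on the population gradient are of two kinds. Uniform convergence gives $\sqrt{d/n}$, where $d$ is the number of parameters. Stochastic gradient methods give at best $n^{-1/3}$ and need structure in the inner problem. We show that the optimal exponent $n^{-1/2}$ is attainable with no dependence on $d$, even for nonconvex-nonconcave problems. If the data are $m$-dimensional and the gradient is bounded and Lipschitz in the data, there is a learning rule with stationarity error $\tilde O(m^{1/4}/\sqrt n)$. At constant accuracy, $\tilde O(m^{1/3})$ examples suffice, while the empirical saddle point can need $2^{\Omega(m)}$. For smooth problems with unlabeled data, $\tilde O(\epsilon^{-2})$ labels suffice for any input distribution, which is optimal up to logarithms. The results are statistical, and the rules are not computationally efficient.

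## 1 Introduction

Generative adversarial networks, robust training and policy evaluation all lead to minimax problems whose objective is an expectation over unseen data. The objective is usually nonconvex, so the standard goal is a stationary point of the population problem. The basic statistical question is how many examples this takes.

Zhang et al. [2022] proved a uniform convergence rate of $\tilde O(\sqrt{d/n})$ for primal gradients of nonconvex-strongly-concave (NC-SC) problems. Zhu, Li and Liu [2024] localized this bound and removed $d$ from the rate under a Polyak-Łojasiewicz (PL) condition, provided that $n\gtrsim d$. Both results become uninformative when parameters outnumber examples. Variance-reduced methods avoid $d$ for NC-SC problems, but use order $\epsilon^{-3}$ examples for accuracy $\epsilon$.

In this paper we remove $d$ entirely and keep the exponent $\epsilon^{-2}$. We solve the minimax problem for a fitted distribution instead of the empirical one. The fitted distribution only has to predict the population gradient at its own solution, and this turns out to be much cheaper than uniform accuracy.

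The contributions are the following.

- If examples can be encoded in $H$ bits to the required accuracy, then $\tilde O(\sqrt H/\epsilon^2)$ examples give an $\epsilon$-stationary point of any minimax problem with bounded continuous gradients. No convexity, concavity, smoothness constant or PL condition is involved.
- A second rule uses $\tilde O(H^{1/3}/\epsilon^{8/3})$ examples. At constant accuracy this is below the $\sqrt H$ barrier for general-purpose adaptive data analysis.
- We derive primal risk bounds for NC-SC problems that hold when $n\ll d$, a near-optimal label complexity, and an exponential separation from the empirical saddle point.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the main theorems, Section 5 applies them, and Section 6 concludes. Proofs are in the appendix.

## 2 Related Work

**Minimax optimization.** Variance reduction attains $O(\epsilon^{-3})$ for smooth minimization [Fang et al., 2018] and NC-SC problems [Luo et al., 2020]. This exponent is optimal in stochastic first-order oracle models [Arjevani et al., 2023; Zhang, Wu and Yang, 2026]. Dimension-free guarantees for nonconvex-nonconcave (NC-NC) problems assume extra structure [Diakonikolas et al., 2021; Khan and Xu, 2026]. In general, exponentially many gradient queries are necessary [Bernasconi et al., 2026]. Oracle lower bounds do not apply here, because we count examples and treat the loss as known.

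**Uniform convergence.** General bounds for gradients depend on $d$ [Mei et al., 2018; Zhang et al., 2022; Zhu, Li and Liu, 2024]. Foster et al. [2018] remove this dependence for structured classes such as generalized linear models. Shalev-Shwartz et al. [2010] showed that learning can succeed where uniform convergence fails. Our example in Section 5.3 is of their type.

**Algorithmic stability.** Differential privacy allows a sample to answer adaptively chosen queries [Dwork et al., 2015]. On a universe of size $e^H$, private multiplicative weights [Hardt and Rothblum, 2010] needs $\tilde O(\sqrt H/\epsilon^3)$ examples [Bassily et al., 2016]. Combined with our Lemma 4, it gives the same bound for stationary points, and this is the closest baseline. Against arbitrary analysts, the factor $\sqrt H$ is necessary [Steinke and Ullman, 2015]. Our queries come from a known rule, a setting related to those of Elder [2016] and Nissim et al. [2023].

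**Borrowed techniques.** Fitting a model by repairing failed tests is the boosting argument of Trevisan et al. [2009] and Hébert-Johnson et al. [2018]. Błasiok et al. [2024] use the fact that a size-penalized optimum admits no cheap repair. We also use progressive mixtures [Yang and Barron, 1999], description-length penalties [Barron and Cover, 1991], a midpoint argument in the spirit of Audibert [2007], and random features [Rahimi and Recht, 2007].

## 3 Preliminaries

Let $\mathcal X,\mathcal Y$ be nonempty compact convex sets and let $\mathcal W=\mathcal X\times\mathcal Y\subset\mathbb R^d$. The learner knows a loss $f$ and receives $n$ independent examples from an unknown distribution $P$ on $\mathcal Z$. The population problem is
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}F(x,y):=\mathbb E_{z\sim P}f(x,y;z).$$
For $w=(x,y)$, write $V(w;z)=(\nabla_xf,-\nabla_yf)$ and $V_P(w)=\mathbb E_{z\sim P}V(w;z)$. We write $\nu[h]$ for the integral of $h$ against a measure $\nu$. The notation $\tilde O$ hides logarithmic factors, and never hides $d$ unless this is stated.

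**Definition 1 (Stationarity).** With $N_{\mathcal W}$ the normal cone, let
$$\operatorname{Res}(w)=\operatorname{dist}\big(0,\;V_P(w)+N_{\mathcal W}(w)\big).$$
At interior points this equals $\|\nabla F(w)\|$.

**Assumption 1 (Bounded gradients).** Each $f(\cdot;z)$ is continuously differentiable, and $\|V(w;z)\|\le L$ for all $w,z$.

**Assumption 2 (Data entropy at scale $\epsilon$).** The learner knows a set $\mathcal Z_0\subset\mathcal Z$ with $|\mathcal Z_0|\le e^H$, $H\ge1$, and a measurable map $\pi:\mathcal Z\to\mathcal Z_0$ such that $\|V(w;z)-V(w;\pi(z))\|\le\epsilon$ for all $w,z$.

**Remark 1.** If examples are $b$-bit strings, Assumption 2 holds with $H=b$ for every loss. If $\mathcal Z$ lies in the unit ball of $\mathbb R^m$ and $V$ is $\Lambda$-Lipschitz in $z$, a net gives $H=\max\{1,m\log(1+2\Lambda/\epsilon)\}$.

## 4 Self-Consistent Estimation and Generalization Bounds

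**Theorem 1.** Let $0<\epsilon\le L$ and $\delta\in(0,1)$. Under Assumptions 1 and 2, there is a learning rule that, for every $P$, returns $\hat w$ with $\operatorname{Res}(\hat w)\le2\epsilon$ with probability at least $1-\delta$. It uses
$$n\le C\min\left\{H^{1/2}\Big(\frac L\epsilon\Big)^{2},\;H^{1/3}\Big(\frac L\epsilon\Big)^{8/3}\right\}\log^C\!\Big(\frac{3HL}\epsilon\Big)\log\frac2\delta$$
examples, where $C$ is an absolute constant.

For $m$-dimensional data as in Remark 1, this gives
$$\operatorname{Res}(\hat w)=\tilde O\left(\frac{L\,m^{1/4}}{\sqrt n}\right).\tag{1}$$

**Remark 2.** Up to logarithms, (1) improves on $L\sqrt{d/n}$ as soon as $d>\sqrt m$. Even a linear model on $\mathbb R^m$ has $d\ge m$. The bound does not involve the diameter of $\mathcal W$ or a smoothness constant in $w$. The exponent of $n$ is optimal by Theorem 5.

Theorem 1 follows from a general fact. One can estimate a distribution accurately on a vector-valued query that is chosen by the estimate itself.

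**Theorem 2 (Self-consistent estimation).** Let $\mathcal Z$ be finite and let $p_0$ be a known distribution on it. Suppose a known, arbitrary rule assigns to each distribution $p$ a map $v_p$ from $\mathcal Z$ to the unit ball of a Euclidean space. Let $H\ge1$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$. There is an estimator $\hat p$ such that, whenever $\mathrm{KL}(P\|p_0)\le H$,
$$\big\|P[v_{\hat p}]-\hat p[v_{\hat p}]\big\|\le\epsilon$$
with probability at least $1-\delta$. It uses
$$n\le C\min\{H^{1/2}\epsilon^{-2},\,H^{1/3}\epsilon^{-8/3}\}\,\log^C\!\Big(\frac{3H\log(3|\mathcal Z|)}{\epsilon}\Big)\log\frac2\delta$$
examples.

**Remark 3 (Idea of the proof).** If $p$ fails its own query, a small repair raises its expected log-likelihood by about $\epsilon^2$. The repair takes only logarithmically many bits to describe. Using fresh data for each repair would cost $H/\epsilon^4$ examples. We improve on this in three steps.

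1. We repeatedly fit a mixture over all short sequences of repairs. With $\tilde O(H/(G\epsilon^2))$ examples, this finds a reference distribution that no such sequence improves by more than $G$.
2. We reweight the reference through a doubly exponential link. This keeps the fitted function in a range of size $\tilde O(G)$, even when a small subpopulation needs a very large reweighting.
3. We select whole sequences of repairs by a penalized empirical objective. Each fresh batch of $\tilde O(G/\epsilon^2)$ examples halves a bound on the remaining improvement.

Taking $G=\sqrt H$ gives the first bound. The second combines step 1 with adaptive data analysis.

## 5 Application

### 5.1 Nonconvex-Strongly-Concave Problems

Let $\Phi(x)=\max_{y\in\mathcal Y}F(x,y)$ and $\operatorname{Res}_\Phi(x)=\operatorname{dist}(0,\nabla\Phi(x)+N_{\mathcal X}(x))$.

**Theorem 3.** In the setting of (1), suppose $F$ is $\beta$-smooth and $\mu_y$-strongly concave in $y$. Then, with probability at least $1-\delta$,
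$$\operatorname{Res}_\Phi(\hat x)=\tilde O\left(\Big(1+\frac\beta{\mu_y}\Big)\frac{Lm^{1/4}}{\sqrt n}\right).$$
If also the PL condition $2\mu_x(\Phi-\min\Phi)\le\operatorname{Res}_\Phi^2$ holds on $\mathcal X$, then
$$\Phi(\hat x)-\min\Phi=\tilde O\left(\Big(1+\frac\beta{\mu_y}\Big)^2\frac{L^2\sqrt m}{\mu_xn}\right).$$

**Remark 4.** The first bound replaces $\sqrt d$ in the guarantee of Zhang et al. [2022] by $m^{1/4}$. The PL bounds of Zhu, Li and Liu [2024] can be smaller than the second bound, but they require $n\gtrsim d$.

### 5.2 Learning with Unlabeled Data

Let $z=(a,b)$, where the input $a$ is arbitrary and the label $b$ takes $K\ge2$ values. Assumption 2 is not needed here.

**Theorem 4.** Suppose Assumption 1 holds, each $f(\cdot;z)$ is $\beta$-smooth, $\mathcal W$ has diameter $D$, and $0<\epsilon\le L$. Draw
$$u=O\big((L/\epsilon)^2\,[\,d\log(2+\beta D/\epsilon)+\log(2/\delta)\,]\big)$$
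unlabeled examples. The labels of
$$n=\tilde O\big(\sqrt{\log K}\,(L/\epsilon)^2\big)$$
uniformly sampled members of this pool suffice to obtain $\operatorname{Res}(\hat w)\le2\epsilon$ with probability at least $1-\delta$. The number of labels depends on $d$, $\beta$ and $D$ only through a power of $\log\log u$.

### 5.3 Lower Bounds and the Empirical Saddle Point

The empirical saddle point (ESP) is a global solution of the empirical minimax problem.

**Theorem 5.** Both statements hold for losses that are $1$-Lipschitz and $1$-smooth in $w$.

(a) For $\epsilon\le1/10$, any rule that achieves $\operatorname{Res}(\hat w)\le2\epsilon$ with probability $3/4$ needs $\Omega(\epsilon^{-2})$ labeled examples in the worst case. This holds even when an example consists of one binary label.

(b) For every $m\ge1$ there is a problem with $m$-dimensional data and $\Lambda\le3$ for which every ESP has $\operatorname{Res}=1/3$ whenever $n\le2^{m-1}$.

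On the problem in (b), Theorem 1 reaches any fixed accuracy with $\tilde O(m^{1/3})$ examples. Table 1 summarizes the bounds.

| Method | Problem | Data assumption | Examples |
|---|---|---|---|
| Uniform convergence [Zhang et al., 2022] | smooth NC-SC | none | $d\,\epsilon^{-2}$ |
| Variance reduction [Luo et al., 2020] | smooth NC-SC | none | $\epsilon^{-3}$ |
| Bassily et al. [2016] with Lemma 4 | NC-NC | entropy $H$ | $H^{1/2}\epsilon^{-3}$ |
| Theorem 1 | NC-NC | entropy $H$ | $\min\{H^{1/2}\epsilon^{-2},H^{1/3}\epsilon^{-8/3}\}$ |
| Theorem 4 | smooth NC-NC | unlabeled pool | $\epsilon^{-2}$ labels |

*Table 1: Sample complexity of stationarity, omitting logarithms and problem constants.*

## 6 Conclusion

For data of bounded entropy, stationary points of minimax problems can be learned at the rate $n^{-1/2}$, up to logarithms, regardless of the number of parameters. The exponent of $n$ is optimal. We do not determine the optimal dependence on $H$. Our rules enumerate exponentially many models, and it would be interesting to obtain the same rate efficiently for NC-SC problems.

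## A Additional definitions and lemmata

**Lemma 1 (Bernstein).** Let $Y_1,\dots,Y_N$ be i.i.d. with variance at most $\sigma^2$ and $|Y_i-\mathbb EY_i|\le b$. With probability at least $1-2e^{-t}$, their average is within $\sqrt{2\sigma^2t/N}+2bt/(3N)$ of its mean.

**Lemma 2 (Vector means).** With probability at least $1-e^{-t}$, the average of $N$ i.i.d. vectors in a Euclidean unit ball is within $(1+\sqrt{2t})/\sqrt N$ of its mean.

Lemma 2 follows from McDiarmid's inequality, since the expected distance is at most $1/\sqrt N$.

**Lemma 3 (Bassily et al. [2016], optimization queries over a finite set).** An analyst adaptively submits $T$ lists, each of at most $k$ functions $\mathcal Z\to[-2,2]$. For $\alpha\in(0,1]$, there is a mechanism using $O(\sqrt T\alpha^{-2}\operatorname{polylog}(3Tk/\alpha))$ examples with the following guarantee. With probability at least $9/10$, it returns from every list a function whose $P$-mean is within $\alpha$ of the largest in that list.

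Until the end of the proof of Theorem 2, $\mathcal Z$ is finite and $\mathrm{KL}(P\|p_0)\le H$. We restrict $\mathcal Z$ to the support of $p_0$. A *model* is a strictly positive distribution on $\mathcal Z$.

**Definition 2.** A *test system* assigns to each model $p$ functions $q_{p,1},\dots,q_{p,r}:\mathcal Z\to[-1,1]$. A model $p$ is *$\tau$-accurate* if $|(P-p)[q_{p,i}]|\le\tau$ for all $i$.

## B Some basic lemmata

**Lemma 4 (Scalar tests).** Let $v$ map $\mathcal Z$ to a Euclidean unit ball, and let $r=\lceil1800\,\epsilon^{-4}\log(4|\mathcal Z|^2)\rceil$. There are $q_1,\dots,q_r:\mathcal Z\to[-1,1]$ such that, for any two distributions $P,p$,
$$\max_i|(P-p)[q_i]|\le\epsilon/3\quad\Longrightarrow\quad\|(P-p)[v]\|\le\epsilon .$$

*Proof.* For a standard Gaussian vector $\xi$, put
$$q_\xi(z)=e^{(\|v(z)\|^2-1)/2}\sin\langle\xi,v(z)\rangle\in[-1,1].$$
The Gaussian characteristic function gives
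$$\mathbb E\,q_\xi(z)q_\xi(z')=e^{-1}\sinh\langle v(z),v(z')\rangle .$$
By Hoeffding's inequality and a union bound, there are $r$ choices of $\xi$ whose empirical average matches this kernel within $\epsilon^2/30$ at all pairs $z,z'$.

The kernel $\sinh\langle v,v'\rangle-\langle v,v'\rangle$ is positive semidefinite, because it is a nonnegative combination of Gram kernels of tensor powers. For $\nu=P-p$ we have $\|\nu\|_1\le2$, so
$$\frac1r\sum_i\nu[q_i]^2\ge e^{-1}\|\nu[v]\|^2-\frac{4\epsilon^2}{30}.$$
Under the hypothesis, $\|\nu[v]\|^2\le e(1/9+2/15)\epsilon^2\le\epsilon^2$. ∎

**Lemma 5 (A reference that is hard to improve).** Suppose each model $p$ is assigned a known set $\mathcal C(p)\ni p$ of at most $e^A$ models, with $A>0$. For any $G>0$, using $\lceil20H/G\rceil\lceil20A/G\rceil$ examples, one can find a model $p$ that satisfies, with probability at least $9/10$,
$$\max_{c\in\mathcal C(p)}P[\log(c/p)]\le G.\tag{2}$$

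*Proof.* Let $J=\lceil20H/G\rceil$ and $b=\lceil20A/G\rceil$. Start from $p_0$. Given $p_j$, draw fresh examples $z_1,\dots,z_b$. Let $c_i$ be the Bayes predictive distribution after the first $i$ of them, under the uniform prior on $\mathcal C(p_j)$. Set $p_{j+1}=\frac1b\sum_{i=0}^{b-1}c_i$.

For every $c\in\mathcal C(p_j)$,
$$\prod_{i=0}^{b-1}c_i(z_{i+1})=\frac1{|\mathcal C(p_j)|}\sum_{c'\in\mathcal C(p_j)}\prod_{i=1}^bc'(z_i)\ge e^{-A}\prod_{i=1}^bc(z_i).$$
Let $g_j\ge0$ be the left side of (2) at $p_j$. Taking logarithms and expectations, and using Jensen's inequality, gives
$$\mathbb E\,P[\log(p_{j+1}/p_j)]\ge\mathbb E\,g_j-A/b .$$
The left sides sum to $\mathbb E\,P[\log(p_J/p_0)]\le\mathrm{KL}(P\|p_0)\le H$. For $j$ uniform in $\{0,\dots,J-1\}$, therefore, $\mathbb Eg_j\le H/J+A/b\le G/10$. Return this $p_j$ and apply Markov's inequality. ∎

For the next two lemmata, fix a test system, a model $p$, an accuracy $\tau\in(0,1]$ and a number $G\ge1$. Put
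$$\theta=\tau/32,\qquad\eta=\theta/4,\qquad\gamma=\eta\theta,\qquad B=G\log(1/\theta)>1 .$$
Define
$$g(t)=\begin{cases}t,&t\le0,\\G(e^{t/G}-1),&t\ge0,\end{cases}\qquad\qquad\varphi(t)=\int_0^te^{g(t')}\,dt'.$$
Then $g'(t)=1+g(t)_+/G=\max\{1,e^{t/G}\}$, so $1\le g'\le1/\theta$ on $[-B,B]$.

A *score* is a function $s:\mathcal Z\to[-B,B]$. It defines a measure $\mu_s=p\,e^{g(s)}$, a model $\bar\mu_s=\mu_s/\mu_s[1]$, and an objective
$$Q(s)=P[s]-p[\varphi(s)].$$
We have $Q(0)=0$. Since $\varphi\ge-1$, we also have $Q\le B+1\le2B$.

A *step* from $s$ replaces it by $s+\eta q$, clipped to $[-B,B]$. Here $q$ is one of the $2r+3$ functions
$$\pm q_{\bar\mu_s,i}\quad(i\le r),\qquad\pm1,\qquad-\theta g'(s).$$
All of them take values in $[-1,1]$, and none depends on $P$.

**Lemma 6 (Progress).** Suppose that
$$P[g(s)_+]\le G+\log p[e^{g(s)_+}].\tag{3}$$
If $\bar\mu_s$ is not $\tau$-accurate, then some step from $s$ increases $Q$ by at least $\gamma$.

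*Proof.* Write $\mu=\mu_s$ and $D=\mu[g'(s)]\ge\mu[1]$. Since $p[e^{g(s)_+}]\le1+\mu[1]$, (3) gives
$$P[g'(s)]\le2+\log(1+D).\tag{4}$$

Let $s+h$ be the result of a step along $q$. Then $|h|\le\eta$ and $|h|g'(s)\le1/4$. For $t$ between $s$ and $s+h$, we have $g'(t)\le e^{1/4}g'(s)$ and $g(t)\le g(s)+e^{1/4}/4$. Hence $\varphi''(t)\le2\varphi''(s)$, and Taylor's theorem gives
$$Q(s+h)-Q(s)\ge(P-\mu)[h]-\eta^2D .$$

Clipping raises values only on $E_-=\{s<-B+\eta\}$, where $\mu(E_-)\le2\theta$. It lowers values only on $E_+=\{s>B-\eta,\ q>0\}$, where $g'(s)\ge1/(2\theta)$. In both cases the change is at most $\eta|q|$. Thus
$$Q(s+h)-Q(s)\ge\eta\Big((P-\mu)[q]-\mu[|q|\mathbf 1_{E_-}]-P(E_+)-\eta D\Big).\tag{5}$$

*Case $D\ge10$.* Take $q=-\theta g'(s)$. Then $E_+$ is empty and $|q|=\theta$ on $E_-$. By (4), the right side of (5) is at least
$$\eta\theta\big(3D/4-2-\log(1+D)-2\theta\big)\ge\gamma .$$

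*Case $D<10$.* By (4) and Markov's inequality, $P(E_+)\le10\theta$. Some test $q$ of $\bar\mu_s$ has $|(P-\bar\mu_s)[q]|>\tau$. Also $|(\mu-\bar\mu_s)[q]|\le|(P-\mu)[1]|$. So one of $\pm q,\pm1$ has $(P-\mu)$-integral at least $\tau/2=16\theta$. For that step, the right side of (5) is at least $\eta\theta(16-2-10-2.5)\ge\gamma$. ∎

We also use three binary operations on scores:
$$s\vee s',\qquad\frac{s+s'}2,\qquad s\diamond s'=(s\wedge s')+\frac{(s-s')^2}{4B}.$$
Each result lies between $s\wedge s'$ and $s\vee s'$, so it is again a score.

**Lemma 7 (Variance).** For all scores $s,s'$,
$$\frac{P[(s-s')^2]}{4B}\le Q(s\diamond s')+Q(s\vee s')+2Q\Big(\frac{s+s'}2\Big)-2Q(s)-2Q(s').$$

*Proof.* Put $a=s\wedge s'$, $b=s\vee s'$, $c=(a+b)/2$ and $\Delta=b-a\le2B$. Since $g'\ge1$, we have $\varphi'(t+\Delta/2)\ge e^{\Delta/2}\varphi'(t)$. Integrating over $[a,c]$ gives
$$\Gamma:=\varphi(a)+\varphi(b)-2\varphi(c)\ge\frac\Delta2\big(\varphi(c)-\varphi(a)\big).$$
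By convexity of $\varphi$ and $B\ge1$,
$$\varphi(s\diamond s')-\varphi(a)\le\frac\Delta{2B}\big(\varphi(c)-\varphi(a)\big)\le\Gamma .$$
Therefore $Q(s\diamond s')\ge Q(a)+P[\Delta^2]/(4B)-p[\Gamma]$. The claim follows by substituting
$$p[\Gamma]=2Q(c)-Q(s)-Q(s'),\qquad Q(a)=Q(s)+Q(s')-Q(b).\qquad∎$$

## C Proofs in Section 4

**Proposition 1.** For any test system and $\tau\in(0,1]$, one can find a $\tau$-accurate model with probability at least $4/5$, using $O(\sqrt H\,\tau^{-2}\log^5(3rH/\tau))$ examples.

*Proof.* Take $G=\sqrt H$. Let $a_j=2^{1-j}B$, and let $R$ be the least integer with $a_R<\gamma/2$. Put
$$\lambda_j=\frac{j\gamma}{2R},\qquad\ell_j=\Big\lfloor\frac{2Ra_j}\gamma\Big\rfloor,\qquad M=\frac{8RB}\gamma .$$
For $j<R$ we have $a_j\ge\gamma/2$ and $\ell_j\ge1$. Also $\sum_{j<R}\ell_j\le M$.

**Programs.** Fix a reference $p$. A *program* is a sequence of scores that starts with $0$. Each later entry comes from earlier entries by one instruction, which is either a step or one of the three binary operations. The length of a program is its number of instructions, and its output is its last entry.

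Put $\kappa=\log(1+(2r+6)(M+1)^2)$. As long as the total length stays at most $M$, a program has at most $e^{\kappa\ell}$ extensions by at most $\ell$ instructions.

**Choosing the reference.** Let $\mathcal C(p)$ consist of the models proportional to $p\,e^{g(s)_+}$, where $s$ ranges over outputs of programs of length at most $M$. Apply Lemma 5 with $A=\kappa M$, and fix the resulting $p$. With probability at least $9/10$, (2) holds. This says exactly that all these outputs satisfy (3).

**The invariant.** Let $\Pi$ be a program with output $s$. For an extension $e$ with $\ell(e)$ new instructions and output $s_e$, put $X(e)=Q(s_e)-Q(s)$. Define
$$U_\lambda(\Pi)=\sup_e\{X(e)-\lambda\ell(e)\},$$
where the supremum is over extensions of every length, including zero. We construct programs $\Pi_0,\dots,\Pi_R$ with
$$U_{\lambda_j}(\Pi_j)\le a_j.\tag{6}$$
The program $\Pi_0=(0)$ satisfies (6), because $Q\le2B$.

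Given $\Pi_j$ with output $s$, draw
$$N=\big\lceil2\cdot10^4R^2B\,(\kappa+\log(20R))/\gamma\big\rceil$$
fresh examples. Let $\hat X$ be $X$ with $P$ replaced by their empirical distribution. Choose $\hat e$ to maximize $\hat X(e)-\lambda_{j+1}\ell(e)$ subject to $\ell(e)\le\ell_j$. Append $\hat e$ to obtain $\Pi_{j+1}$.

**The induction step.** Assume (6) at $j$. Every extension satisfies
$$X(e)-\lambda_{j+1}\ell(e)\le a_j-\frac{\gamma\,\ell(e)}{2R},$$
and the empty extension has value $0$. So $U_{\lambda_{j+1}}(\Pi_j)$ is attained at some $e^*$ with $\ell(e^*)\le\ell_j$. Define the deficit
$$\Delta(e)=U_{\lambda_{j+1}}(\Pi_j)-X(e)+\lambda_{j+1}\ell(e)\ge\max\{0,-X(e)\}.$$
Any extension of $\Pi_{j+1}$, preceded by $\hat e$, is an extension of $\Pi_j$. Hence
$$U_{\lambda_{j+1}}(\Pi_{j+1})\le\Delta(\hat e).\tag{7}$$

Let $\ell(e)\le\ell_j$. Applying a binary operation to $s$ and $s_e$ gives an extension of length at most $\ell_j+1$. By (6), its objective exceeds $Q(s)$ by at most
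$$a_j+\frac\gamma2(\ell_j+1)\le3Ra_j .$$
Lemma 7 then gives
$$P[(s_e-s)^2]\le8B\big(6Ra_j-X(e)\big)\le8B\big(6Ra_j+\Delta(e)\big).$$

Put $t=\kappa\ell_j+\log(20R)$ and $\rho=Bt/N$. The choice of $N$ gives $\rho\le10^{-4}a_j/R$. Apply Lemma 1 to $s_e-s$ with $b=4B$, and take a union bound. With probability at least $1-1/(10R)$, every $e$ with $\ell(e)\le\ell_j$ satisfies
$$\begin{aligned}|\hat X(e)-X(e)|&\le4\sqrt{\rho\,(6Ra_j+\Delta(e))}+3\rho\\&\le4\sqrt{6R\rho a_j}+\frac{\Delta(e)}2+11\rho .\end{aligned}$$
By the choice of $\hat e$, the deficit $\Delta(\hat e)$ is at most the sum of these errors at $\hat e$ and $e^*$. Since $\Delta(e^*)=0$,
$$\Delta(\hat e)\le16\sqrt{6R\rho a_j}+44\rho\le a_j/2 .$$
With (7), this proves (6) at $j+1$.

**The output.** With probability at least $4/5$, both (2) and $U_{\gamma/2}(\Pi_R)<\gamma/2$ hold. Let $s$ be the output of $\Pi_R$. Then no step from $s$ increases $Q$ by $\gamma$ or more. The length of $\Pi_R$ is at most $M$, so $s$ satisfies (3). By Lemma 6, $\bar\mu_s$ is $\tau$-accurate.

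Each of $R$, $\kappa$ and $\log(1/\theta)$ is $O(\log(3rH/\tau))$. Choosing the reference costs $O(\sqrt H\,\kappa R\log(1/\theta)/\gamma)$ examples, and the rounds cost $RN$. Both are within the stated bound. ∎

**Proposition 2.** The conclusion of Proposition 1 also holds with $O(H^{1/3}\tau^{-8/3}\operatorname{polylog}(3rH/\tau))$ examples.

*Proof.* A *move* replaces a model $p$ by
$$p\Big(1+\frac\tau{16}\big(q-p[q]\big)\Big),\qquad q\in\{\pm q_{p,i}:i\le r\}.$$
Call the move *valid* if $(P-p)[q]\ge\tau/2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, a valid move increases $P[\log p]$ by at least $\tau^2/32-\tau^2/64=\tau^2/64$.

Let $T=\lceil(H/\tau^2)^{2/3}\rceil$, and let $\mathcal C(p)$ be the set of models reachable from $p$ in at most $T$ moves. Apply Lemma 5 with $A=T\log(2r+1)$ and $G=T\tau^2/128$. With probability at least $9/10$, no sequence of $T$ valid moves starts at the resulting reference.

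Starting there, use Lemma 3 on fresh data with $\alpha=\tau/4$. At the current model $p$, submit the $2r$ functions $q-p[q]$ together with the constant function $3\tau/4$. If the constant is returned, stop. Otherwise make the returned move.

When the mechanism succeeds, every move made is valid, and stopping certifies $\tau$-accuracy. So, with probability at least $4/5$, the procedure stops within $T$ queries at a $\tau$-accurate model.

The two stages cost $\tilde O((1+H/(T\tau^2))\tau^{-2})$ and $\tilde O(\sqrt T\tau^{-2})$ examples. Both are $\tilde O(H^{1/3}\tau^{-8/3})$. ∎

*Proof of Theorem 2.* Apply Lemma 4 to each $v_p$ at accuracy $\epsilon/3$. This gives a test system with $r=O(\epsilon^{-4}\log(3|\mathcal Z|))$. Run the cheaper of Propositions 1 and 2 with $\tau=\epsilon/9$, independently $k=\lceil\log(2/\delta)\rceil$ times. With probability at least $1-\delta/2$, some candidate $p$ has $\|(P-p)[v_p]\|\le\epsilon/3$.

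By Lemma 2, $O(\epsilon^{-2}\log(2k/\delta))$ fresh examples estimate $P[v_p]$ within $\epsilon/3$ for all candidates, with probability at least $1-\delta/2$. Return the candidate whose estimate is closest to $p[v_p]$. Its error is at most $\epsilon$. Only finitely many models can occur in the procedure, so no regularity of $p\mapsto v_p$ is needed. ∎

*Proof of Theorem 1.* Let $p$ be a distribution on $\mathcal Z_0$. By Brouwer's theorem, the map $w\mapsto\operatorname{Proj}_{\mathcal W}(w-V_p(w))$ has a fixed point $w_p$. It satisfies $-V_p(w_p)\in N_{\mathcal W}(w_p)$.

Let $P'$ be the law of $\pi(z)$ and let $p_0$ be uniform on $\mathcal Z_0$, so that $\mathrm{KL}(P'\|p_0)\le H$. Apply Theorem 2 to $P'$ with $v_p(z)=V(w_p;z)/L$ at accuracy $\epsilon/L$. For $\hat w=w_{\hat p}$,
$$\operatorname{Res}(\hat w)\le\|V_P(\hat w)-V_{P'}(\hat w)\|+\|V_{P'}(\hat w)-V_{\hat p}(\hat w)\|\le2\epsilon.\qquad∎$$

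## D Proofs in Section 5

*Proof of Theorem 3.* Let $\varrho=\operatorname{Res}(\hat w)$, and let $y^*$ maximize $F(\hat x,\cdot)$. The operator $-\nabla_yF(\hat x,\cdot)+N_{\mathcal Y}$ is $\mu_y$-strongly monotone. It contains $0$ at $y^*$ and a vector of norm at most $\varrho$ at $\hat y$. Hence $\|\hat y-y^*\|\le\varrho/\mu_y$.

By Danskin's theorem, $\nabla\Phi(\hat x)=\nabla_xF(\hat x,y^*)$. Smoothness gives $\operatorname{Res}_\Phi(\hat x)\le(1+\beta/\mu_y)\varrho$. Now apply (1), and then the PL condition. ∎

*Proof of Theorem 4.* Let $(a_i,b_i)_{i\le u}$ be the pool with its hidden labels, and let $P_u$ be its empirical distribution. Apply Lemma 2 on an $\epsilon/(4\beta)$-net of $\mathcal W$, which has size at most $(1+8\beta D/\epsilon)^d$. This gives $\sup_w\|V_P(w)-V_{P_u}(w)\|\le\epsilon$ with probability at least $1-\delta/2$.

Condition on the pool. Regard $P_u$ as the uniform distribution on the pairs $(i,b_i)\in[u]\times[K]$. Its divergence from the uniform distribution on $[u]\times[K]$ is $\log K$. Labeling a uniformly random index gives an independent draw from $P_u$, and the learner knows $V(w;(a_i,b))$ for every $i$ and $b$.

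Repeat the proof of Theorem 1 with $P'=P_u$, universe $[u]\times[K]$, $H=\max\{1,\log K\}$ and failure probability $\delta/2$. ∎

*Proof of Theorem 5.* In both parts take $\mathcal Y=\{0\}$.

(a) Let $\mathcal X=[-1,1]$, $z\in\{\pm1\}$ and $f(x;z)=(x-z)^2/4$. Then $\operatorname{Res}(x)=|x-\mathbb Ez|/2$. A successful rule distinguishes $\mathbb Ez=5\epsilon$ from $\mathbb Ez=-5\epsilon$. These laws have KL divergence $O(\epsilon^2)$, so Pinsker's inequality gives $n=\Omega(\epsilon^{-2})$.

(b) By a volume argument, the unit ball of $\mathbb R^m$ contains a $1/2$-separated set $\mathcal Z$ of size $2^m$. Let $\Sigma$ be the set of functions $\sigma:\mathcal Z\to\{\pm1\}$ that sum to zero. Let $\mathcal X$ be the unit ball of $\mathbb R^\Sigma$, and put
$$f(x;z)=\frac16\sum_{\sigma\in\Sigma}\big(1+2\sigma(z)\big)x_\sigma^2 .$$
This loss is $1$-Lipschitz and $1$-smooth in $x$, and its gradient is $8/3$-Lipschitz in $z$. For uniform $P$, we have $F(x)=\|x\|^2/6$.

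If $n\le2^{m-1}$, some $\sigma\in\Sigma$ equals $-1$ on the whole sample, so the empirical minimum is negative. By homogeneity, every empirical minimizer has norm $1$. At any such point, $\operatorname{Res}(x)=\operatorname{dist}(0,\,x/3+\mathbb R_+x)=1/3$. ∎
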